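# LARGE DEVIATIONS OF ADAPTIVE ESTIMATORS OF THE DENSITY OF A COMPONENT OF A MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a component of a mixture with known, well-conditioned varying concentrations is estimated in $L_r$, $1<r<\infty$. The components are supported in $[0,1]$ and belong to a Besov space $B_{spq}$ with $p\le r$ and $s>1/p$. Not knowing an upper bound for the densities is known to cost nothing in the rate of convergence. We show that it does have a cost in large deviations. If the bound is known, an error of fixed size can be given probability $e^{-cN}$; no estimator that is consistent for all bounds and radii achieves this. Now require a nearly minimax rate to hold uniformly in the Besov radius and the bound, wherever this rate is at most one. The best possible probability is then $\exp\{-\Theta(N^\kappa\ln^{2-\kappa}N)\}$ with an explicit $\kappa\in[0,1)$, except that the power of the logarithm changes for critical parameters. In the sparse zone $\kappa=0$.

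*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 60F10, 42C40.

*Key words and phrases.* Mixture, adaptive estimator, large deviations, lower bound, wavelets.

## 1. Introduction

A sample from a mixture with varying concentrations consists of independent random variables $\xi_1,\dots,\xi_N$, where $\xi_i$ has the density
$$\sum_{m=1}^M w_i^m f_m(x).\tag{1}$$
The concentrations $w_i^m\ge0$, $\sum_m w_i^m=1$, are known and may depend on $N$. We estimate $f=f_1$ in $L_r$, where $1<r<\infty$ is fixed. We assume that there are weights $a_i=a_{i:N}$ and a constant $S$ such that
$$\frac1N\sum_{i=1}^N a_iw_i^m=\mathbb 1\{m=1\},\qquad |a_i|\le S.\tag{2}$$
Maiboroda's weights [12] satisfy (2) if the determinant of the Gram matrix of the concentrations stays away from zero. A homogeneous sample corresponds to $M=1$, $a_i=1$.

Pokhyl'ko [14] extended the wavelet thresholding of [5] to model (1). The *partially adaptive* estimator of [14] needs no smoothness parameters, but it needs a bound $B$ for the densities. The *adaptive* estimator replaces $B$ by a statistic and keeps the same rate for $N\ge N_0$, where $N_0$ and the constant in the bound depend on the class. Exponential inequalities are obtained in [14] for linear estimators only.

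One would like a single estimator that does not use $B$, has a risk bound uniform over the classes, and makes a large error with exponentially small probability. We prove that there is none, and we find how close one can come.

Say that estimators $T_N$ have *speed* $V_N$ if, for fixed components and fixed $\lambda>0$, there is $c>0$ such that $\mathsf P\{\|T_N-f\|_r>\lambda\}\le e^{-cV_N}$ for large $N$. Let the components be supported in $[0,1]$ and belong to $B_{spq}$, where $1\le p\le r$ and $s>1/p$. As in [14], put
$$s'=s-\frac1p+\frac1r,\qquad \nu=sp-\frac{r-p}2 .$$
There are three situations.

1. If $B$ is known, a nearly minimax estimator can have speed $N$.
2. If $B$ is unknown and the rate is required on each fixed class, every speed $o(N)$ is possible, but speed $N$ is not.
3. Suppose that the nearly minimax rate (4) below is required uniformly in $B$ and in the Besov radius, wherever it is at most one. For noncritical parameters the best speed is then exactly $N^\kappa(\ln N)^{2-\kappa}$, where
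$$\kappa=\max\Big\{1-\frac{(r-1)s}{rs'},\ \frac{2\nu}{2\nu+spr},\ 0\Big\}.\tag{3}$$

The lower bounds hold at *every* fixed collection of components, however smooth. They come from a spike of height $A$ and width $A^{-r}$. Its norm is of order one, and the sample imitates it with probability about $\exp\{-CNA^{1-r}\ln A\}$. An estimator that can recover such a spike must sometimes report it when it is absent.

Section 2 finds the dependence of the minimax risk on the radius and on $B$, up to logarithms, and constructs a truncated estimator. Section 3 bounds its large deviations. Section 4 contains the main result, Theorem 4.2, which shows that this bound cannot be improved. Examples are given in Section 5.

For homogeneous samples, estimators that do not use $B$ are constructed in [2, 8, 15]; see also [7]. Birgé [2] uses spikes to show how $\|f\|_\infty$ enters the $L_2$-risk. Maillard [13] adapts to both the radius and the bound in the uniform metric. The zones of the $L_r$-risk for a fixed bound are described in [5, 8, 10]. Our preliminary estimator is a version of Lepski's pointwise selection rule [11] with the empirical majorants of Goldenshluger and Lepski [8], and we follow their method of bounding the risk through level sets of the error. Our truncation level is a retuned version of the statistic $\hat C_\infty$ of [14].

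Large deviations of kernel estimators are studied in [3, 6]. In $L_1$ they have speed $N$ for every density [3], so the condition $r>1$ is essential. The change of measure in Section 4 is Bahadur's argument [1]. A related conflict between an unknown scale and high confidence is known for estimators of a mean [4]. To our knowledge, the optimal speed (3) is new even for $M=1$.

Our $r,f_m,L,B$ correspond to $p',p_m,M',C_\infty$ in [14]. Throughout, $N\ge3$, $n=N/\ln N$, $x^+=\max(x,0)$, and $|U|$ is the Lebesgue measure of a set $U$. Unless stated otherwise, constants $C,c$ depend only on $r,s,p,q,S$ and the wavelet.

## 2. A truncated estimator: the behavior in the integral metric

Let $\phi\in C^{s_0}$, $s_0\in\mathbb N$, be an orthonormal scaling function ($f$-wavelet) supported in $[0,\ell]$, $\ell\in\mathbb N$. Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and let $P_j$ be the projection onto the span of $\{\phi_{jk}\}_k$.

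Fix $\theta=(s,p,q)$ with $1\le p\le r$, $1/p<s<s_0$, $1\le q\le\infty$. Let $\mathcal F_\theta(L,B)$ consist of the collections $\mathbf f=(f_1,\dots,f_M)$ of densities supported in $[0,1]$ such that $\|f_m\|_{spq}\le L$ and $\|f_m\|_\infty\le B$. Let $\mathcal F_\theta$ be the union of these classes. We use the continuous versions of the densities.

Put
$$\sigma=s-\frac1p,\qquad \gamma=\frac{s+1/p}{2s+1}-\frac1r,\qquad \alpha=\frac{s'}{2\sigma+1}.$$
Call $\theta$ *critical* if $\nu=0$, or if $\gamma=0$ and $p<r$. Let $\Lambda_N=(\ln N)^{1/r}$ for critical $\theta$ and $\Lambda_N=1$ otherwise. Define
$$\rho_N(L,B)=\begin{cases}\Lambda_N\,B^{\gamma^+}(Ln^{-s})^{1/(2s+1)},&\nu\ge0,\\[2pt] \min\big\{L^{1-2\alpha}(B/n)^{\alpha},\ B^{1-p(s+1)/r}(Ln^{-s})^{p/r}\big\},&\nu<0.\end{cases}\tag{4}$$
For fixed $L,B$ and noncritical $\theta$, this is the rate of the adaptive estimators in [5, 14]. A pair $(L,B)$ is called *admissible* if
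$$B\ge1,\qquad L\ge B^{1+\sigma},\qquad \rho_N(L,B)\le1.$$
Up to a constant factor, the second condition only discards redundant bounds $B$: a density of Besov norm at most $L$, $L\ge1$, does not exceed $CL^{1/(1+\sigma)}$.

A spike of height $A$ and width $A^{-r}$ has Besov norm of order $A^{rs'}$. Define $A_N$ by the equation $\rho_N(A_N^{rs'},A_N)=1$. There is $\chi>0$ such that
$$A_N=n^{(1-\kappa)/(r-1)}\Lambda_N^{-1/\chi},\qquad \rho_N(A^{rs'},A)=(A/A_N)^\chi\quad\text{for }A\le A_N.\tag{5}$$
Indeed, for $\nu\ge0$ take $\chi=\gamma^++rs'/(2s+1)$ and use the identities
$$rs'+(2s+1)\gamma=(r-1)(s'+2s/r),\qquad p(rs'+2s)=2\nu+spr .$$
For $\nu<0$ we have $\gamma>0$, and the same identities give $\kappa=0$. In this case the two terms in (4) become $(A^{r-1}/n)^\alpha$ and $(A^{r-1}/n)^{sp/r}$.

We now construct the estimator. Put $\zeta=1+r/(r-1)$, $K=4(r+1)\zeta$, and $\omega=K/n$. Define $J$ by $N^\zeta\le2^J<2N^\zeta$. Let $I_{jk}=2^{-j}[k,k+\ell]$ and
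$$\hat c_{jk}=\frac1N\sum_i a_i\phi_{jk}(\xi_i),\qquad \hat\mu_{jk}=\frac1N\sum_i\mathbb 1\{\xi_i\in I_{jk}\}.$$
For $0\le j\le J$ and $x\in[0,1]$ put
$$\hat f_j(x)=\sum_k\hat c_{jk}\phi_{jk}(x),\qquad t_j(x)=3S\|\phi\|_\infty^2\,2^j\sum_{k:\,x\in I_{jk}}\big(\sqrt{\omega\hat\mu_{jk}}+\omega\big),$$
$$Q_x(j,y)=t_j(x)+\max_{j\le i\le J}\big(|\hat f_i(x)-y|-t_i(x)\big)^+ .$$
Let $\hat\jmath(x)$ be the least minimizer of $j\mapsto Q_x(j,\hat f_j(x))$, and let $\tilde f(x)=\hat f_{\hat\jmath(x)}(x)$.

Given $1\le A\le n^{1/(r-1)}$, define $j_A\le J$ by $2^{j_A}\le A^r<2^{j_A+1}$. The truncated estimator is
$$f_A^*=\min\{\tilde f^+,\hat C_A\},\qquad \hat C_A=A+\sup_{0\le x\le1}\big(|\hat f_{j_A}(x)|+t_{j_A}(x)\big),$$
extended by zero outside $[0,1]$. For a given $A$ it does not depend on $\theta$, $L$, or $B$.

**Theorem 2.1.** *Let $(L,B)$ be admissible, $1\le A\le n^{1/(r-1)}$, and $A\ge\min(B,A_N)$. Then*
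$$\sup_{\mathcal F_\theta(L,B)}\mathsf E\|f_A^*-f\|_r^r\le C\rho_N^r(L,B),$$
*where $C$ does not depend on $N,L,B,A$.*

**Theorem 2.2.** *There are $B_0\ge1$ and $c>0$ such that, for every admissible pair with $B\ge B_0$,*
$$\inf_{T_N}\sup_{\mathcal F_\theta(L,B)}\mathsf E\|T_N-f\|_r^r\ge c\Big(\frac{\rho_N(L,B)}{\Lambda_N\sqrt{\ln N}}\Big)^r .$$

*Remark 2.1.* The choice $A=n^{1/(r-1)}$ is allowed for all $\theta,L,B$. Thus $\rho_N$ is the minimax rate up to a power of $\ln N$, uniformly over admissible pairs with $B\ge B_0$.

We need two standard facts and three lemmas.

**Proposition 2.1.** (i) *For $p\le u\le\infty$ and $j\ge0$ we have $\|f-P_jf\|_u\le C\|f\|_{spq}2^{-j(\sigma+1/u)}$. Moreover, $\|P_jf\|_\infty\le C\|f\|_\infty$.*

(ii) *Let $g\in C^\infty(\mathbb R)$ be supported in $[0,1]$. Let the intervals $(x_k,x_k+h)$, $k\le d$, be disjoint, with $h\le1$. Then, for any signs,*
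$$\Big\|\sum_{k\le d}\pm g\Big(\frac{\cdot-x_k}h\Big)\Big\|_{spq}\le C(g)\,h^{-s}(dh)^{1/p}.$$

Part (i) follows from the approximation and embedding theorems in [9, Chapters 8 and 9]. Part (ii) holds because the $L_p$-modulus of smoothness of order $s_0$ of the sum, at step $t$, is at most $C(g)(dh)^{1/p}\min\{1,(t/h)^{s_0}\}$.

Put $\beta=(2s+1)p=r+2\nu$ and $\tau=\beta/(1+sp)$. Then $1<\tau<\beta$ and $\gamma=1/\tau-1/r$. Let
$$\delta_0=(Ln^{-s})^{1/(2s+1)},\qquad \delta_1=\min\big\{B,\ (L(B/n)^\sigma)^{1/(2\sigma+1)}\big\}.$$
In this notation (4) reads
$$\rho_N=\Lambda_NB^{\gamma^+}\delta_0\quad(\nu\ge0),\qquad \rho_N^r=B^{sp}\delta_0^\beta\delta_1^{r-\beta}\quad(\nu<0).\tag{6}$$

**Lemma 2.1.** *If $(L,B)$ is admissible and $1\le b\le B$, then*
$$\delta_0b^{1/\tau}\ge \frac b{\sqrt n},\qquad \delta_1\ge \frac B{\sqrt n},\qquad \rho_N\ge \frac{B^{1-1/r}}{\sqrt n},\qquad nB\le2^J,\qquad\delta_0\le1.$$

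*Proof.* For the first three inequalities, substitute $L\ge B^{1+\sigma}\ge b^{1+\sigma}$ into the definitions. The powers of $1/n$ that appear are $s/(2s+1)$, $\sigma/(2\sigma+1)$, and, when $\nu<0$, $\alpha$ and $sp/r$. All are less than $1/2$.

The fourth inequality follows from the third and $\rho_N\le1$. Finally, if $\delta_0>1$, then $L>n^\sigma$ and $\delta_1\ge1$, so (6) gives $\rho_N>1$. ∎

**Lemma 2.2.** *For all $x\in[0,1]$, $j\le J$, and $y\in\mathbb R$ we have $|\tilde f(x)-y|\le5Q_x(j,y)$.*

*Proof.* Omit $x$ and write $Q=Q(j,y)$, $\hat Q=Q(\hat\jmath,\tilde f)$. We have $|\hat f_j-y|\le Q$, and $Q(j,\cdot)$ is 1-Lipschitz. Hence $\hat Q\le Q(j,\hat f_j)\le2Q$. With $i=\max(j,\hat\jmath)$,
$$|\tilde f-y|\le|\tilde f-\hat f_i|+|\hat f_i-y|\le(t_i-t_{\hat\jmath}+\hat Q)+(t_i-t_j+Q)\le\max(t_j,t_{\hat\jmath})+3Q\le5Q.\qquad∎$$

Let $\mathcal I$ be the set of pairs $(j,k)$ such that $0\le j\le J$ and $I_{jk}$ meets $[0,1]$. It has at most $CN^\zeta$ elements. Put
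$$\mu_{jk}=\mathsf E\hat\mu_{jk},\qquad Z_{jk}=\frac{\hat c_{jk}-\mathsf E\hat c_{jk}}{2^{j/2}S\|\phi\|_\infty},\qquad \Delta_{jk}=\max\{|Z_{jk}|,|\hat\mu_{jk}-\mu_{jk}|\}.$$
Condition (2) gives $\mathsf E\hat f_j=P_jf$. Therefore
$$|\hat f_j(x)-P_jf(x)|\le S\|\phi\|_\infty^2\,2^j\sum_{k:\,x\in I_{jk}}\Delta_{jk},\tag{7}$$
and the sum has at most $\ell+1$ terms.

The next lemma says that Bennett's bounds for disjoint intervals may be multiplied, although the variables are dependent.

**Lemma 2.3.** *If the intervals $I_{jk}$, $(j,k)\in\mathcal D\subset\mathcal I$, are disjoint and $x_{jk}>0$, then*
$$\mathsf P\{\Delta_{jk}\ge x_{jk}\text{ for all }(j,k)\in\mathcal D\}\le\prod_{\mathcal D}4\exp\Big\{-\frac N2x_{jk}\ln\Big(1+\frac{x_{jk}}{\mu_{jk}}\Big)\Big\}.$$

*Proof.* Index $\mathcal D$ by $l$. If some $\mu_l=0$, the probability is zero. Otherwise choose, for each $l$, one of the two statistics in $\Delta_l$ and a sign. The resulting variable is $X_l=N^{-1}\sum_i(g_{il}(\xi_i)-\mathsf Eg_{il}(\xi_i))$, where $|g_{il}|\le\mathbb 1_{I_l}$.

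Put $z_l=\ln(1+x_l/\mu_l)$ and $Y_i=\sum_lz_lg_{il}(\xi_i)$. Since the intervals are disjoint,
$$\ln\mathsf Ee^{Y_i-\mathsf EY_i}\le\mathsf E(e^{Y_i}-1-Y_i)\le\sum_l\mathsf P\{\xi_i\in I_l\}(e^{z_l}-1-z_l).$$
Independence of the $\xi_i$ and Markov's inequality give
$$\mathsf P\{X_l\ge x_l\text{ for all }l\}\le\exp\Big\{-N\sum_l\big((x_l+\mu_l)z_l-x_l\big)\Big\}.$$
The inequality $\ln(1+u)\ge2u/(2+u)$ shows that each summand is at least $x_lz_l/2$. It remains to sum over the four choices for each $l$. ∎

Put $d_{jk}=\sqrt{\omega\mu_{jk}}+\omega$. Since $\ln(1+u)\ge u/(1+u)$ and $d_{jk}^2\ge\omega(\mu_{jk}+d_{jk})$,
$$\frac N2d_{jk}\ln\Big(1+\frac{d_{jk}}{\mu_{jk}}\Big)\ge\frac K2\ln N.\tag{8}$$
Also $d_{jk}\le(\mu_{jk}+3\omega)/2$. Hence $\Delta_{jk}<d_{jk}$ implies
$$\mu_{jk}\le2\hat\mu_{jk}+3\omega,\qquad\hat\mu_{jk}\le2\mu_{jk}+2\omega,\qquad\Delta_{jk}\le3\big(\sqrt{\omega\hat\mu_{jk}}+\omega\big).\tag{9}$$

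*Proof of Theorem 2.1.* Let $G$ be the event that $\Delta_{jk}<d_{jk}$ for all $(j,k)\in\mathcal I$. Lemma 2.3 and (8) give $\mathsf P(G^c)\le CN^{\zeta-K/2}$. We always have $|f_A^*-f|\le|\tilde f|+B\le CN^\zeta$. Thus $G^c$ contributes at most $CN^{-r}\le C\rho_N^r$ to the risk. From now on we work on $G$.

*A pointwise bound.* By (7) and (9), $|\hat f_j-P_jf|\le t_j$. Put
$$R_j=\sup_{i\ge j}|f-P_if|,\qquad u_j(x)=(\ell+1)^{-2}\,2^j\sum_{k:\,x\in I_{jk}}\mu_{jk}.$$
Then $\|u_j\|_1\le1$ and $\|u_j\|_\infty\le B$. Proposition 2.1 gives
$$\|R_j\|_p\le CL2^{-js},\qquad\|R_j\|_\infty\le C\min\{B,L2^{-j\sigma}\}.$$
Let $1\le z\le2^J$ and $2^j\le z<2^{j+1}$. By Lemma 2.2 and (9),
$$|\tilde f-f|\le5(t_j+R_j)\le C_1\big(\sqrt{zu_j/n}+z/n+R_j\big)\quad\text{on }[0,1].\tag{10}$$
Lemma 2.1 allows the choice $z=n\delta_1^2/B$, for which $\min\{B,Lz^{-\sigma}\}=\delta_1$. After enlarging $C_1$ we obtain $|\tilde f-f|\le3C_1\delta_1$.

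*Level sets.* Let $F(\delta)=|\{x\in[0,1]:|\tilde f-f|>3C_1\delta\}|$. For $\delta_0\le\delta\le B$ put
$$b=\min\{B,(\delta/\delta_0)^\tau\},\qquad z=n\delta^2/b.$$
Since $\delta_0\le1$ and $\tau>1$, we have $b\ge\max(1,\delta)$. Hence $z/n\le\delta$ and $z\le2^J$. Moreover, $\delta\ge\delta_0b^{1/\tau}\ge b/\sqrt n$, so $z\ge1$. Now (10) and Markov's inequality give
$$F(\delta)\le|\{u_j>b\}|+|\{R_j>\delta\}|\le b^{-1}\mathbb 1\{b<B\}+Cb^{sp}(\delta_0/\delta)^\beta .$$
If $b<B$, then $b^{-1}=b^{sp}(\delta_0/\delta)^\beta$. Consequently, for all $0<\delta\le B$,
$$F(\delta)\le C\min\big\{1,\ (\delta_0/\delta)^\tau,\ B^{sp}(\delta_0/\delta)^\beta\big\}.$$

*Integration.* We have $\int_0^1|\tilde f-f|^r\le C\int_0^{\delta_1}\delta^{r-1}F(\delta)\,d\delta$. If $\nu<0$, the third bound for $F$ and (6) show that this is at most $C\rho_N^r$.

If $\nu\ge0$, split the integral at $\delta_0$ and $\delta_0B^{1/\tau}$ and use the three bounds in turn. Each part is at most $C(B^{\gamma^+}\delta_0)^r$, with two exceptions. The second part gains a factor $\ln B$ if $\gamma=0$, and the third gains a factor at most $\ln(B/\delta_0)$ if $\nu=0$. By Lemma 2.1 both factors are at most $C\ln N$.

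This gives the bound $C\rho_N^r$ unless $\gamma=0$ and $p=r$, that is, $p=r=2$. In that case take $z=n\delta_0^2\in[1,n]$ in (10). The $L_2[0,1]$-norm of the right side is at most $C(\delta_0+\delta_0^2+Lz^{-s})\le C\delta_0$, as required.

*Truncation.* We have $|f_A^*-f|\le|\tilde f-f|+(f-\hat C_A)^+$. The last term vanishes if $B\le A$. Otherwise $B>A\ge A_N$. On $G$ we have $\hat C_A\ge P_{j_A}f$ on $[0,1]$. With $L_N=A_N^{rs'}$ this gives
$$\|(f-\hat C_A)^+\|_r\le\|f-P_{j_A}f\|_r\le CLA^{-rs'}\le CL/L_N.$$
The function $\rho_N$ is nondecreasing in $B$ and strictly increasing in $L$, while $\rho_N/L$ decreases in $L$. Since $\rho_N(L,A_N)\le\rho_N(L,B)\le1=\rho_N(L_N,A_N)$, we get first $L\le L_N$ and then $L/L_N\le\rho_N(L,A_N)\le\rho_N(L,B)$. ∎

*Proof of Theorem 2.2.* Put $b=1$ if $\gamma\le0$ and $b=B$ otherwise. Put $\delta=\delta_0b^{1/\tau}$ if $\nu\ge0$ and $\delta=\delta_1$ otherwise. Let $h=b/(n\delta^2)$ and $v=b^{sp}(\delta_0/\delta)^\beta$. Then
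$$\delta^rv=(\rho_N/\Lambda_N)^r\le1,\qquad\delta h^{-s}v^{1/p}=L.\tag{11}$$

We check that $\delta\le b$ and $h\le v\le1/b$. Lemma 2.1 gives $h\le1/b$ in all cases. If $\nu\ge0$, then $v=1/b$ and $\delta^r\le b$, which proves the claim. If $\nu<0$, then $\delta\le B=b$, and $\delta h^{-\sigma}\le L$ with equality when $\delta<B$. By (11), $v\ge h$, and $v=h$ when $\delta<B$. When $\delta=B$, (11) gives $v\le B^{-r}\le1/b$.

Fix a $C^\infty$ density $g$ supported in $[0,1]$ with $g\ge1$ on $[1/4,3/4]$. Let $b'=\max(1,b/B_0)\le B/B_0$ and $g_0(x)=b'g(b'x)$. If $B_0$ is large enough, then $\|g_0\|_\infty\le B/2$ and $\|g_0\|_{spq}\le C(B/B_0)^{1+\sigma}\le L/2$.

We have $g_0\ge b'$ on an interval of length $1/(2b')\ge v/2$. Place $d=\lfloor v/h\rfloor$ disjoint intervals $(x_k,x_k+h/2)$ in it. Put $f_2=\dots=f_M=g_0$ and
$$f(x)=g_0(x)+\frac{\varepsilon\delta}{\sqrt{\ln N}}\sum_{k\le d}\pm\, g'\Big(\frac{2(x-x_k)}h\Big).$$
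For a small constant $\varepsilon$ the perturbation does not exceed $b'/2$ in absolute value. By (11) and Proposition 2.1, all these collections belong to $\mathcal F_\theta(L,B)$.

If two sign vectors differ in one place, the Kullback–Leibler divergence between the laws of the sample is at most $CN\varepsilon^2\delta^2h/(b\ln N)=C\varepsilon^2$. By Assouad's lemma [16, Theorem 2.12], every rule misidentifies at least $cd$ signs in expectation for some sign vector. Hence the maximal risk is at least $c\,dh\,\delta^r(\ln N)^{-r/2}$. Since $dh\ge v/2$, the result follows from (11). ∎

## 3. Large deviations of the truncated estimator

**Theorem 3.1.** *Fix $\theta$, $L$, $B\ge2$, and $\lambda>0$. There are $c>0$ and $N_1$, depending on these parameters, such that for $N\ge N_1$ and $B\le A\le n^{1/(r-1)}$,*
$$\sup_{\mathcal F_\theta(L,B)}\mathsf P\{\|f_A^*-f\|_r>\lambda\}\le\exp\{-cNA^{1-r}\ln A\}.$$

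*Remark 3.1.* If $B\ge2$ is known, take $A=B$. By Theorems 2.1 and 3.1, this partially adaptive estimator has rate $\rho_N$ and speed $N$.

The bound for $\mathsf P(G^c)$ in Section 2 is only polynomial, so that event is of no use here. Instead we bound the measure of the set where the majorants fail by a given amount. For $y>0$ let
$$U(y)=\bigcup\big\{I_{jk}:(j,k)\in\mathcal I,\ \Delta_{jk}\ge\max(d_{jk},y2^{-j})\big\}.$$

**Lemma 3.1.** *If all components are bounded by $B\ge1$, then for all $y,v>0$,*
$$\mathsf P\{|U(y)|\ge v\}\le C\exp\Big\{-\frac{Nvy\ln(1+y)}{12\ell^2B}\Big\}.$$

*Proof.* Suppose that $|U(y)|\ge v$. By Vitali's covering lemma, the intervals forming $U(y)$ contain a disjoint family $\mathcal D$ of total length at least $v/3$. Thus $\sum_{\mathcal D}2^{-j}\ge v/(3\ell)$.

Fix such a family and apply Lemma 2.3 with $x_{jk}=\max(d_{jk},y2^{-j})$. We bound each exponent in two ways, by (8) and by $\mu_{jk}\le\ell B2^{-j}$, and take the average:
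$$\frac N2x_{jk}\ln\Big(1+\frac{x_{jk}}{\mu_{jk}}\Big)\ge\frac K4\ln N+\frac N4y2^{-j}\ln\Big(1+\frac y{\ell B}\Big).$$
By concavity, $\ln(1+y/(\ell B))\ge\ln(1+y)/(\ell B)$. Summing over all families gives the stated exponential multiplied by at most $(1+4N^{-K/4})^{\operatorname{Card}\mathcal I}$. This factor is bounded because $K/4>\zeta$. ∎

*Proof of Theorem 3.1.* Put $V=NA^{1-r}\ln A$. Note that $V\ge\ln N\ln A$.

We first bound the truncation level. By Lemma 3.1, $|U(A)|<A^{-r}$ outside an event of probability $Ce^{-cV}$. The intervals of level $j=j_A$ have length at least $A^{-r}$. So if $|U(A)|<A^{-r}$, each of them satisfies $\Delta_{jk}<\max(d_{jk},A2^{-j})$.

At this level $\mu_{jk}\le\ell A2^{-j}$ and $\omega\le KA^{1-r}\le KA2^{-j}$. It follows that $\hat\mu_{jk}\le CA2^{-j}$, and so
$$\hat C_A\le A+C2^j\big(\max_k\hat\mu_{jk}+\omega\big)\le C_2A.\tag{12}$$

Next let $0<\eta\le1$, and choose $j_0$ such that $\|R_{j_0}\|_\infty\le\eta$ on the whole class. For large $N$ we have $j_0\le J$ and, for every sample, $t_{j_0}\le C2^{j_0}n^{-1/2}\le\eta$.

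Let $y\ge\eta$ and $x\in[0,1]\setminus U(y)$. By (7) and (9), $|\hat f_j(x)-P_jf(x)|\le t_j(x)+Cy$ for all $j\le J$. Lemma 2.2 at level $j_0$ gives
$$|\tilde f(x)-f(x)|\le C_3y,\tag{13}$$
where $C_3\ge1$ does not depend on $\eta$. Fix $\eta=\min\{1,\lambda/(2C_3)\}$.

Since $0\le f\le A\le\hat C_A$, we have $|f_A^*-f|\le\min\{|\tilde f-f|,\hat C_A\}$. Let $y_l=2^l\eta$, where $l\ge0$ runs over the indices with $y_l\le C_2A$. When (12) holds, (13) yields
$$\|f_A^*-f\|_r^r\le(\lambda/2)^r+(2C_3)^r\sum_ly_l^r|U(y_l)|.$$
Put
$$v_l=\frac{\varepsilon A^{1-r}\ln A}{y_l\ln(1+y_l)}.$$
Since $r>1$, treating $y_l\le\sqrt A$ and $y_l>\sqrt A$ separately gives
$$\sum_l\frac{y_l^{r-1}}{\ln(1+y_l)}\le C(\eta)\frac{A^{r-1}}{\ln A}.$$
Hence $\sum_ly_l^rv_l\le C(\eta)\varepsilon$. For a small $\varepsilon$, the error is therefore at most $\lambda$ whenever (12) holds and $|U(y_l)|<v_l$ for all $l$.

There are at most $C(\eta)\ln A$ of these conditions. By Lemma 3.1 each fails with probability at most $Ce^{-c\varepsilon V}$. Since $V\ge\ln N\ln A$, the factor in front of the exponential is absorbed for large $N$. ∎

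## 4. Large deviations of an arbitrary adaptive estimator

We begin with adaptivity on each fixed class.

**Theorem 4.1.** (a) *Suppose that $\|T_N-f\|_r\to0$ in probability for every $\mathbf f\in\mathcal F_\theta$. Then, for every $\mathbf f\in\mathcal F_\theta$ and $\lambda>0$,*
$$N^{-1}\ln\mathsf P_{\mathbf f}\{\|T_N-f\|_r>\lambda\}\to0.$$

(b) *For every positive sequence $v_N=o(N)$ there are estimators, not depending on $\theta,L,B$, that have speed $v_N$ and risk $O(\rho_N^r)$ on each fixed class $\mathcal F_\theta(L,B)$.*

Now let $H_N\in[1,\infty]$. Estimators $T_N$ are called *uniformly adaptive up to height $H_N$* if there is a constant $C_0$ such that, for all large $N$,
$$\sup_{\mathcal F_\theta(L,B)}\mathsf E\|T_N-f\|_r^r\le C_0\,\rho_N^r(L,B)\quad\text{for all admissible }(L,B)\text{ with }B\le H_N.\tag{14}$$
A finite $H_N\to\infty$ allows a starting sample size $N_0$ that depends on $B$; compare [14, Remark 4.1]. The choice $H_N=\infty$ allows no such dependence.

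**Theorem 4.2 (The optimal speed).** *Let $H_N\to\infty$, the value $\infty$ being allowed. Put*
$$D_N=\min(H_N,A_N),\qquad V_N=ND_N^{1-r}\ln D_N.$$

(a) *If $T_N$ is uniformly adaptive up to height $H_N$, then for every $\mathbf f\in\mathcal F_\theta$ and $\lambda>0$,*
$$\liminf_{N\to\infty}V_N^{-1}\ln\mathsf P_{\mathbf f}\{\|T_N-f\|_r>\lambda\}>-\infty.$$

(b) *The estimator $f^*_{D_N}$ is uniformly adaptive up to height $H_N$, and for every $\mathbf f\in\mathcal F_\theta$ and $\lambda>0$,*
$$\limsup_{N\to\infty}V_N^{-1}\ln\mathsf P_{\mathbf f}\{\|f^*_{D_N}-f\|_r>\lambda\}<0.$$

*If $H_N=\infty$, then $V_N\asymp N^\kappa(\ln N)^{2-\kappa}\Lambda_N^{(r-1)/\chi}$. The last factor equals one for noncritical $\theta$.*

The exponent $\kappa$ does not depend on the logarithms chosen in (4). Call $T_N$ *almost minimax* if its maximal risk is within a factor $N^{o(1)}$ of the minimax risk, uniformly over admissible pairs with $B\ge B_0$.

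**Corollary 4.1.** *Every almost minimax estimator satisfies*
$$\mathsf P_{\mathbf f}\{\|T_N-f\|_r>\lambda\}\ge\exp\{-N^{\kappa+o(1)}\}$$
*for all $\mathbf f\in\mathcal F_\theta$ and $\lambda>0$. The estimator $f^*_{A_N}$ is almost minimax and attains this bound.*

**Lemma 4.1.** *Fix $\mathbf f\in\mathcal F_\theta$ and $\lambda>0$. There are $A_0$ and $C$, depending on $\mathbf f$ and $\lambda$, such that for each $A\ge A_0$ some $\bar{\mathbf f}\in\mathcal F_\theta(A^{rs'},A)$ has the following property. For all $N$, all concentrations, and all estimators $T$, the inequality $\mathsf P_{\bar{\mathbf f}}\{\|T-\bar f\|_r\le\lambda\}\ge1/2$ implies*
$$\mathsf P_{\mathbf f}\{\|T-f\|_r>\lambda\}\ge\tfrac14\exp\{-CNA^{1-r}\ln A\}.$$

*Proof.* In this proof constants may depend on $\mathbf f$ and $\lambda$. Let $\mathbf f\in\mathcal F_\theta(L,B)$. Since $f$ is a continuous density on $[0,1]$, we have $f\ge1/2$ on some interval $[x_0,x_0+h_0]\subset[0,1]$.

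Let $g$ be a $C^\infty$ density supported in $[0,1]$. For large $y$ put $h=y^{-r}\le h_0$ and $\varepsilon=3\lambda y^{1-r}<1$. Replace the first component by
$$\bar f(x)=(1-\varepsilon)f(x)+\frac\varepsilon h\,g\Big(\frac{x-x_0}h\Big),$$
and keep the others. Since $\|g\|_r\ge1$,
$$\|\bar f-f\|_r\ge3\lambda-\varepsilon\|f\|_r>2\lambda.$$
Further, $\|\bar f\|_\infty\le B+Cy$ and $\|\bar f\|_{spq}\le L+Cyh^{-\sigma}=L+Cy^{rs'}$. Hence $\bar{\mathbf f}\in\mathcal F_\theta(A^{rs'},A)$ if $y=A/C_4$ with a large constant $C_4$.

For each observation, the ratio of its densities under $\bar{\mathbf f}$ and $\mathbf f$ is at most $1$ outside $[x_0,x_0+h]$ and at most $1+Cy$ inside. Under $\bar{\mathbf f}$ this interval has probability at most $Bh+\varepsilon$. The Kullback–Leibler divergence of the sample therefore satisfies
$$\mathrm{KL}(\mathsf P_{\bar{\mathbf f}}\,\|\,\mathsf P_{\mathbf f})\le N(Bh+\varepsilon)\ln(1+Cy)\le CNA^{1-r}\ln A.$$

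On the event $E=\{\|T-\bar f\|_r\le\lambda\}$ we have $\|T-f\|_r>\lambda$. Restricting both measures to the partition $\{E,E^c\}$ gives
$$\mathrm{KL}(\mathsf P_{\bar{\mathbf f}}\,\|\,\mathsf P_{\mathbf f})\ge\mathsf P_{\bar{\mathbf f}}(E)\ln\frac1{\mathsf P_{\mathbf f}(E)}-\ln2,$$
and the lemma follows. ∎

*Proof of Theorem 4.1.* (a) Fix $A\ge A_0$. By consistency at $\bar{\mathbf f}$, Lemma 4.1 applies for large $N$. So the lower limit in question is at least $-CA^{1-r}\ln A$. Now let $A\to\infty$.

(b) Take $f_A^*$ with $A\to\infty$ so slowly that $A\le n^{1/(r-1)}$ and $NA^{1-r}/v_N\to\infty$. Each fixed class lies in one with $B\ge2$ and $L\ge B^{1+\sigma}$. For large $N$ this pair is admissible and $A\ge B$. Apply Theorems 2.1 and 3.1. ∎

*Proof of Theorem 4.2.* Since $0\le\kappa<1$, formula (5) gives $D_N\to\infty$ and $D_N\le n^{1/(r-1)}$. Hence $V_N\to\infty$. Part (b) follows from Theorems 2.1 and 3.1, and the last assertion follows from (5).

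For (a), choose $0<\varepsilon<1$ such that $C_0\varepsilon^{r\chi}\le\lambda^r/2$, and put $A=\varepsilon D_N$. We have $rs'\ge1+\sigma$ and, by (5), $\rho_N(A^{rs'},A)\le\varepsilon^\chi$. Thus $(A^{rs'},A)$ is admissible for large $N$, and $A\le H_N$. By (14) and Markov's inequality, the hypothesis of Lemma 4.1 holds. Since $NA^{1-r}\ln A\le\varepsilon^{1-r}V_N$, the lemma proves (a). ∎

*Proof of Corollary 4.1.* Take $A=A_NN^{-\varepsilon}$ with a small $\varepsilon>0$. By Theorem 2.1 and (5), the minimax risk on $\mathcal F_\theta(A^{rs'},A)$ is at most $CN^{-\varepsilon r\chi}$. So the maximal risk of $T_N$ on this class tends to zero. Lemma 4.1 then gives the lower bound $\exp\{-N^{\kappa+r\varepsilon}\}$ for large $N$, and $\varepsilon$ is arbitrary. The second assertion follows from Theorems 2.2 and 4.2. ∎

## 5. Examples

**Equal indices.** Let $p=r$ and $H_N=\infty$. Then $\theta$ is noncritical and
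$$\kappa=\max\Big\{\frac1r,\frac2{r+2}\Big\},$$
whatever the smoothness $s>1/r$. For Sobolev classes and the $L_2$ metric, the optimal speed is $N^{1/2}(\ln N)^{3/2}$.

**Unknown smoothness.** Theorem 4.2 of [14] concerns the set of all $\theta$ with $1/p+\mu\le s\le r_0$ and $1\le p\le r$, where $\mu>0$. Let $1+\mu\le r_0<s_0$, and require (14) with $H_N=\infty$ for each such $\theta$. We can write
$$1-\kappa=\min\Big\{\frac{r-1}{ru},\ \frac r{2+ru},\ 1\Big\},\qquad u=\frac{s'}s .$$
The ratio $u$ is smallest at $\theta_*=(1+\mu,1,q)$. If $\theta_*$ is noncritical, then $A_N(\theta_*)\ge A_N(\theta)$ on the whole set.

In that case the single estimator $f^*_{A_N(\theta_*)}$ meets all the requirements by Theorem 2.1, and its speed is optimal by our Theorem 4.2. For $r=2$ we get $\kappa=(1+2\mu)/(3+4\mu)$. For $r>3+2\mu$ the optimal speed is only $\ln^2N$. Thus the margin $\mu$, which Theorem 2.1 does not need, determines the large deviations.

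**The starting sample size.** Suppose that (14) is required as soon as $N\ge B^{1/a}$, where $0<a<(1-\kappa)/(r-1)$. Then $H_N=N^a$, and the optimal speed is $N^{1-a(r-1)}\ln N$. So any polynomial bound on $N_0(B)$ costs a power of $N$ in the speed.

## 6. Concluding remarks

The risk bound for the adaptive estimator in [14] can be made uniform over admissible classes of densities on $[0,1]$, with a dependence on the radius and the bound that is optimal up to logarithms. For noncritical parameters this uniformity lowers the best speed of large deviations to $N^\kappa(\ln N)^{2-\kappa}$, compared with $N$ when the bound is known. Truncating a pointwise adaptive estimator at an estimated upper bound attains the optimal speed.

The power of the logarithm is exact for the rate (4). Corollary 4.1 also bounds estimators that are minimax up to a constant factor, but we do not determine their optimal speed. The cases $r=\infty$ and $s\le1/p$ are not treated.
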